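# A short proof that random classes do not embed with a Lipschitz function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendelson showed that a random subset of $\{-1,1\}^n$ with $Cn\log n$ elements embeds in a given $n$-dimensional normed space only with a large Lipschitz constant. His lower bounds are expressed through the type of the space and the distance of its subspaces to $\ell_1^m$, and they rest on the entropy theorems of Mendelson–Vershynin and Rudelson–Vershynin. We give a short elementary proof of the full result, with explicit constants, which uses neither theorem. The main step is to apply the Sauer–Shelah Lemma to a randomly shifted grid. We also show that both logarithms in the result are necessary.

**Keywords:** soft embedding, random classes, Sauer–Shelah Lemma, Banach–Mazur distance, type.

## 1 Introduction

Our subject is the representation of binary valued functions by linear functionals on a normed space $X$, composed with a single Lipschitz function. We write $B_X$ and $B_{X^*}$ for the unit balls of $X$ and its dual. The following notion is due to Mendelson [12].

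**Definition 1.1** *Let $1/2<\delta\le1$. A class $F=\{f_1,\dots,f_N\}\subset\{-1,1\}^n$ $(L,\delta)$-softly embeds in $X$ if one can find $x_1,\dots,x_n\in B_X$, $x_1^*,\dots,x_N^*\in B_{X^*}$ and $\phi:\mathbb R\to\mathbb R$ with $\|\phi\|_{\rm lip}<L$ such that, for each $i$, the equality*
$$\phi(x_i^*(x_j))=f_i(j)$$
*holds for at least $\delta n$ indices $j$. When $\delta=1$ we say that $F$ embeds with constant $L$.*

The definition extends large margin classification, and it was introduced in order to test whether every easily learned class has a good linear representation. For the margin in a Hilbert space, negative answers were given in [4, 10]. The main theorem of [12], Theorem 4.3 there, covers every $n$-dimensional space and every Lipschitz function. It gives two lower bounds for a random class with $N\ge C(\delta)n\log n$ elements. Up to a factor depending on $\delta$, the constant $L$ must exceed the smallest distance from an $m$-dimensional subspace of $X$ to $\ell_1^m$, where $m=c(\delta)n/\log n$. Up to such a factor, it must also exceed $n^{1-1/p}/T_p(X)$, where $T_p(X)$ is the type $p$ constant. Related results for general function classes appear in [13].

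The proof in [12] starts from a factorization theorem. It extracts a combinatorial cube using the Zarankiewicz bound and the Sauer–Shelah Lemma, and then a Euclidean separated set using a Hamming packing. The remaining work is done by two substantial theorems on entropy and the combinatorial dimension: that of Mendelson and Vershynin [14] for the first bound, and that of Rudelson and Vershynin [17] for the second. The earlier covering estimate of [2] and the recent ones of [1, 3] are not direct substitutes, since they carry additional logarithms at the scales needed here.

Our proof needs no factorization, Zarankiewicz bound, Hamming packing or entropy theorem. We estimate directly the largest correlation between a random sign vector and the vectors $(\phi(x^*(x_j)))_{j\le n}$.

For the first bound, the probability we estimate is exponentially small, so we can afford to lose a factor $(1-\eta)^n$. This is exactly the probability that all the coordinates of a given vector stay a little away from a randomly shifted grid. For vectors that do stay away, ordinary Boolean shattering automatically comes with a gap, and a gap yields a copy of $\ell_1^m$. The second bound requires no combinatorics and follows from the contraction principle.

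Several ingredients are borrowed. The final union bound over nets follows [12]. Coding a vector by the thresholds it exceeds is standard (see [6]), and the passage from shattering with a gap to $\ell_1$ goes back to Rosenthal [16]; see also [5, 15]. Averaging over shifts of a grid is a familiar device, used for example in [7]. Contraction and bounded differences are routinely combined in margin bounds [8]. Our contribution is the use of the shifted grid in Lemma 3.1, which we have not seen elsewhere, and the direct route to the theorem.

Section 2 collects the classical facts we use. Section 3 contains the grid argument, and Section 4 states and proves the theorem. In Section 5, which is not needed for the proof, we show that its logarithms cannot be removed.

## 2 Preliminaries

Spaces are real, $\log$ is the natural logarithm, and $\varepsilon=(\varepsilon_j)$ denotes a vector of independent symmetric signs. An *$h$-net* of a set is a subset that comes within distance $h$ of each of its points. By comparison of volumes, if $\dim X=n$ then $B_X$ has an $h$-net with at most $(1+2/h)^n$ points.

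The Banach–Mazur distance $d(E,E')$ is the infimum of $\|T\|\|T^{-1}\|$ over isomorphisms $T:E\to E'$. For an integer $1\le m\le\dim X$, put
$$\rho_X(m)=\inf\{d(E,\ell_1^m):E\subset X,\ \dim E=m\}.$$
This is nondecreasing in $m$, and an Auerbach basis shows that $\rho_X(m)\le m$ (see [18]).

For $1\le p\le2$, $T_p(X)$ is the least $T$ such that $\mathbb E\|\sum\varepsilon_jx_j\|\le T(\sum\|x_j\|^p)^{1/p}$ for all finite sequences in $X$. Set
$$\lambda_X(n)=\sup_{1\le p\le2}\frac{n^{1-1/p}}{T_p(X)}.$$
Since $T_p(X)\ge1$, we have $\lambda_X(n)\le n$. The definition of type gives
$$\mathbb E\Big\|\sum_{j=1}^n\varepsilon_jx_j\Big\|\le\frac n{\lambda_X(n)}\qquad\text{for all }x_1,\dots,x_n\in B_X.\tag{2.1}$$

The bounded differences inequality [11] states that if $Z:\{-1,1\}^n\to\mathbb R$ changes by at most $2/n$ when one sign is flipped, then
$$\Pr\big(Z(\varepsilon)\ge\mathbb EZ+t\big)\le e^{-t^2n/2}\qquad\text{for all }t>0.\tag{2.2}$$

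We need two more textbook facts, the Sauer–Shelah Lemma and the contraction principle [9]. Their standard proofs are short, and we include them. A family $\mathcal A$ of sets *shatters* $\sigma$ if every subset of $\sigma$ equals $A\cap\sigma$ for some $A\in\mathcal A$.

**Lemma 2.1** *If a family $\mathcal A$ of subsets of a finite set $\Omega$ shatters no set of cardinality $m\ge1$, then $|\mathcal A|\le(|\Omega|+1)^{m-1}$.*

**Proof.** At most $(|\Omega|+1)^{m-1}$ subsets of $\Omega$ have fewer than $m$ elements. It therefore suffices to show, as in [15], that every family $\mathcal A$ shatters at least $|\mathcal A|$ sets. This is clear if $|\mathcal A|\le1$. Otherwise, take a point $\omega$ lying in some but not all members of $\mathcal A$, and split $\mathcal A$ into two subfamilies accordingly. A set $\sigma$ shattered by either subfamily omits $\omega$ and is shattered by $\mathcal A$. If both subfamilies shatter $\sigma$, then $\mathcal A$ also shatters $\sigma\cup\{\omega\}$. The claim follows by induction. ■

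**Lemma 2.2** *If $K\subset[-1,1]^n$ is nonempty and $\phi:[-1,1]\to\mathbb R$ is $L$-Lipschitz, then*
$$\mathbb E\sup_{y\in K}\sum_{j=1}^n\varepsilon_j\phi(y_j)\le L\,\mathbb E\sup_{y\in K}\sum_{j=1}^n\varepsilon_jy_j.$$

**Proof.** For every bounded $g:K\to\mathbb R$ and every $j$,
$$\begin{aligned}
2\,\mathbb E\sup_y\big(g(y)+\varepsilon_j\phi(y_j)\big)
&=\sup_{y,z}\big(g(y)+g(z)+\phi(y_j)-\phi(z_j)\big)\\
&\le\sup_{y,z}\big(g(y)+g(z)+L|y_j-z_j|\big)\\
&=2\,\mathbb E\sup_y\big(g(y)+L\varepsilon_jy_j\big).
\end{aligned}$$
In the last step the absolute value is dropped by the symmetry between $y$ and $z$. Apply this for $j=1,\dots,n$ in turn, conditioning on the other signs. ■

## 3 Covering with a random grid

Let $\dim X=n\ge3$. To a sequence $x=(x_1,\dots,x_n)$ in $B_X$ we attach the compact set
$$K_x=\big\{(x^*(x_j))_{j=1}^n:x^*\in B_{X^*}\big\}\subset[-1,1]^n.$$
The next lemma says that $K_x$ has a small net unless $X$ contains a good copy of $\ell_1^m$. Estimates of this kind were obtained in [17, Section 2] as consequences of the main covering theorem there. We prove ours by one averaging step.

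**Lemma 3.1** *Let $h\ge4/n$, $0<\eta<1$ and $1\le m\le n$. If $\rho_X(m)>2/(\eta h)$, then $K_x$ has an $h$-net $S$ in the $\ell_\infty^n$ norm with*
$$|S|\le(1-\eta)^{-n}\,n^{2(m-1)}.$$

**Proof.** Let $S$ be a maximal subset of $K_x$ whose points are at mutual distances greater than $h$. It is a finite $h$-net.

Take independent $u_1,\dots,u_n$, uniform in $[0,h)$, and form the grids $G_j=u_j+h\mathbb Z$. Let
$$S'=\{y\in S:\operatorname{dist}(y_j,G_j)\ge\eta h/2\text{ for every }j\}.$$
Each $y\in S$ belongs to $S'$ with probability $(1-\eta)^n$. We may therefore fix the grids so that $|S'|\ge(1-\eta)^n|S|$.

Put $\Omega=\{(j,s):1\le j\le n,\ s\in G_j\cap(-1,1)\}$, so that $|\Omega|+1\le n(2/h+1)+1\le n^2$. Code each $y\in S'$ by the set
$$A_y=\{(j,s)\in\Omega:y_j>s\}.$$
Distinct $y,z\in S'$ have distinct codes, because $|y_j-z_j|>h$ for some $j$, and then a point of $G_j$ lies strictly between $y_j$ and $z_j$. By Lemma 2.1, it remains to check that the codes shatter no $m$ points of $\Omega$.

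Suppose that they shatter $\{(j_1,s_1),\dots,(j_m,s_m)\}$, and let $a\in\mathbb R^m$. Choose $y,z\in S'$ such that, among these $m$ points, $A_y$ contains exactly those with $a_k\ge0$ and $A_z$ contains exactly the others. Then $y_{j_k}$ and $z_{j_k}$ lie on opposite sides of $s_k$, each at distance at least $\eta h/2$ from it, and
$$a_k(y_{j_k}-z_{j_k})\ge\eta h|a_k|.$$
The vector $y-z$ lists the values at $x_1,\dots,x_n$ of a functional of norm at most $2$. Summing over $k$, we obtain
$$\frac{\eta h}2\sum_{k=1}^m|a_k|\le\Big\|\sum_{k=1}^ma_kx_{j_k}\Big\|\le\sum_{k=1}^m|a_k|.$$
As $a$ is arbitrary, $x_{j_1},\dots,x_{j_m}$ span an $m$-dimensional space at distance at most $2/(\eta h)$ from $\ell_1^m$. This contradicts the assumption. ■

## 4 Soft embeddings of random classes

As in [12], a *random class with $N$ elements* consists of independent vectors $f_1,\dots,f_N$, each uniform in $\{-1,1\}^n$. Throughout this section $1/2<\delta\le1$ and
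$$\tau=\frac{2\delta-1}3,\qquad c=\frac{\tau^3}{24},\qquad m=\Big\lceil\frac{cn}{\log n}\Big\rceil.$$

**Theorem 4.1** *Let $n\ge8/\tau^2$ and $N\ge24\tau^{-2}n\log n$, and let $X$ be an $n$-dimensional normed space. With probability at least $1-e^{-\tau^2nN/8}\ge1-e^{-N}$, a random class with $N$ elements does not $(L,\delta)$-softly embed in $X$ for any*
$$L\le c\,\max\Big\{\rho_X\Big(\Big\lceil\frac{cn}{\log n}\Big\rceil\Big),\ \sup_{1\le p\le2}\frac{n^{1-1/p}}{T_p(X)}\Big\}.$$

This contains both assertions of [12, Theorem 4.3].

An embedding remains one when $L$ is increased, so from now on we take $L=c\max\{\rho_X(m),\lambda_X(n)\}$. In particular, $L\le cn$. Let $\Phi$ be the set of $L$-Lipschitz functions from $[-1,1]$ to itself. For $x\in(B_X)^n$ and $\phi\in\Phi$, define
$$Z_{x,\phi}(\varepsilon)=\max_{y\in K_x}\frac1n\sum_{j=1}^n\varepsilon_j\phi(y_j).$$
We first show that, for a fixed pair $(x,\phi)$, this correlation is rarely large.

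**Lemma 4.2** *For every $x\in(B_X)^n$ and $\phi\in\Phi$,*
$$\Pr\big(Z_{x,\phi}(\varepsilon)\ge2\tau\big)\le e^{-\tau^2n/4}.$$

**Proof.** If $L=c\lambda_X(n)$, then Lemma 2.2 and (2.1) give
$$\mathbb EZ_{x,\phi}\le\frac Ln\,\mathbb E\Big\|\sum_{j=1}^n\varepsilon_jx_j\Big\|\le c\le\tau,$$
and the claim follows from (2.2).

If $L=c\rho_X(m)$, take $h=\tau/L$ and $\eta=\tau^2/10$. Then $h\ge\tau/(cn)\ge4/n$ and $2/(\eta h)=20L/\tau^3<\rho_X(m)$. Lemma 3.1 provides an $h$-net $S$ of $K_x$ with
$$\log|S|\le\frac{\eta n}{1-\eta}+2cn\le\frac{\tau^2n}9+\frac{\tau^2n}{12}\le\frac{\tau^2n}4.$$
If $Z_{x,\phi}(\varepsilon)\ge2\tau$, then some $y\in S$ satisfies $\frac1n\sum_j\varepsilon_j\phi(y_j)\ge2\tau-Lh=\tau$. Applying (2.2) to each of these mean zero sums, we see that this has probability at most $|S|e^{-\tau^2n/2}\le e^{-\tau^2n/4}$. ■

**Proof (of Theorem 4.1).** Let $D$ be a $1/n$-net of $B_X$ with $|D|\le(2n+1)^n\le n^{2n}$. To discretize $\Phi$, partition $[-1,1]$ into $n$ intervals of length $2/n$, and record for each of the $n$ midpoints the interval into which $\phi$ maps it. Two members of $\Phi$ with the same record differ everywhere by at most $(2L+2)/n$. Let $\Phi_0\subset\Phi$ contain one function for each record that occurs. Then
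$$|D^n\times\Phi_0|\le n^{2n^2}n^n\le n^{3n^2}.$$

Suppose that $F$ $(L,\delta)$-softly embeds using $(x_j)$, $(x_i^*)$ and $\phi$. Truncating $\phi$ at $\pm1$ and restricting it to $[-1,1]$, we may assume that $\phi\in\Phi$. For every $i$,
$$\frac1n\sum_{j=1}^nf_i(j)\,\phi(x_i^*(x_j))\ge\delta-(1-\delta)=3\tau.$$
Replace each $x_j$ by a nearest point $w_j\in D$, and $\phi$ by the function $\psi\in\Phi_0$ with the same record. The left-hand side changes by at most
$$\frac{3L+2}n\le3c+\frac{\tau^2}4\le\tau.$$
Hence some $(w,\psi)\in D^n\times\Phi_0$ satisfies $Z_{w,\psi}(f_i)\ge2\tau$ for all $i\le N$. By Lemma 4.2 and the independence of the $f_i$, the probability that such a pair exists is at most
$$n^{3n^2}e^{-\tau^2nN/4}\le e^{-\tau^2nN/8}.\qquad■$$

## 5 Concluding Remarks

Theorem 4.1 contains two logarithms, one in the size of the class and one in the argument of $\rho_X$. Conjecture 5.1 of [12] proposes removing both: already for $N\ge C(\delta)n$, a random class should require $L\ge c(\delta)\rho_X(n)$. In fact neither can be removed, even for $\delta=1$. The reason is that a Lipschitz function can read several digits of one number. The same idea underlies the classical example of the functions $\operatorname{sign}(\sin at)$, which have infinite VC dimension [19].

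**Proposition 5.1** *Let $n\ge3^{12}$, $k=\lfloor\frac14\log_3n\rfloor$ and $d=\lceil n/k\rceil$.*

1. *In $X=\ell_\infty^n$, every class in $\{-1,1\}^n$ with at most $kn$ elements embeds with constant $5n^{1/4}$. However, $T_2(X)\le\sqrt{2\log(2n)}$ and $\rho_X(q)\ge\sqrt{q/(2\log(2n))}$ for all $q\le n$.*
2. *In $X=\ell_1^d\oplus_1\ell_2^{n-d}$, the whole cube $\{-1,1\}^n$ embeds with constant $5n^{1/4}$. However, $\rho_X(2d)\ge\sqrt{d/2}$.*

**Proof.** Let $\psi$ be a $1$-periodic, $12$-Lipschitz function equal to $-1$ on $[0,1/6]$ and to $1$ on $[1/3,1/2]$. Put $\phi(t)=\psi(3^{k-1}t)$, so that $\|\phi\|_{\rm lip}\le4\cdot3^k<5n^{1/4}$. For $\sigma\in\{-1,1\}^k$ let
$$t(\sigma)=\sum_{r:\,\sigma_r=1}3^{-r}\in[0,1/2].$$
The fractional part of $3^{r-1}t(\sigma)$ lies in $[0,1/6]$ if $\sigma_r=-1$, and in $[1/3,1/2]$ if $\sigma_r=1$. Therefore
$$\phi\big(3^{r-k}t(\sigma)\big)=\sigma_r\qquad(1\le r\le k).\tag{5.1}$$

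For the first part, list the class as $(f_{b,r})_{b\le n,\,r\le k}$, with repetitions if needed. By (5.1), an embedding is given by
$$x_{b,r}^*=3^{r-k}e_b,\qquad x_j=\big(t(f_{b,1}(j),\dots,f_{b,k}(j))\big)_{b\le n},$$
where $(e_b)$ is the unit vector basis. The bound on $T_2(X)$ is the usual estimate for the maximum of $2n$ subgaussian variables. Now suppose that $z_1,\dots,z_q\in B_X$ satisfy
$$\Big\|\sum_{j=1}^qa_jz_j\Big\|\ge\frac{\|a\|_1}\rho\qquad\text{for all }a\in\mathbb R^q.\tag{5.2}$$
Averaging over signs gives $q/\rho\le T_2(X)\sqrt q$, which is the bound on $\rho_X(q)$.

For the second part, label the points of $\{1,\dots,n\}$ by distinct pairs $(b,r)$ with $b\le d$ and $r\le k$. Extend each $f\in\{-1,1\}^n$ by $1$ to the unused pairs. By (5.1), an embedding is given by
$$x_{b,r}=(3^{r-k}e_b,0),\qquad x_f^*=\Big(\big(t(f(b,1),\dots,f(b,k))\big)_{b\le d},\,0\Big).$$
Finally, let $z_j=(u_j,v_j)\in B_X$ satisfy (5.2) with $q=2d$. Let $P$ be the orthogonal projection of $\mathbb R^{2d}$ onto $\{a:\sum a_ju_j=0\}$, a subspace of dimension at least $d$. The operator $Va=\sum a_jv_j$ has Hilbert–Schmidt norm at most $\sqrt{2d}$, so
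$$d\le\mathbb E\langle P\varepsilon,\varepsilon\rangle\le\mathbb E\|P\varepsilon\|_1\le\rho\,\mathbb E\|VP\varepsilon\|_2\le\rho\,\|VP\|_{HS}\le\rho\sqrt{2d}.$$
Thus $\rho\ge\sqrt{d/2}$. ■

By the first part, both lower bounds of Theorem 4.1 fail for large $n$ if $N$ is a small multiple of $n\log n$. By the second, the argument of $\rho_X$ cannot be raised to a large multiple of $n/\log n$, whatever the size of the class. Either example disproves Conjecture 5.1 of [12].
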